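# Multi-user Co-inference with Multiple Batch Processing Edge Servers: Optimal Energy at a Deadline Stretch of Θ(√log B)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study co-inference with many edge servers, each of which executes identical sub-tasks of a deep neural network (DNN) in batches of at most $B$. Every user either computes locally or chooses one server and one partition point. The goal is to minimize total user energy under individual latency constraints. For fixed link rates, tasks available at time zero, and arbitrary nondecreasing batch latency curves, we give an algorithm that runs in expected polynomial time. It uses no more than the optimal energy and stretches each latency constraint by a factor $O(\sqrt{\log B})$, independently of the numbers of users, servers and sub-tasks. This order is best possible: for every large constant $B$, a stretch of $c\sqrt{\log B}$ is NP-hard to achieve, even with identical servers, concave curves and a common constraint. The same methods improve the approximation ratio for generalized makespan minimization with $M$ jobs from $O(\log M)$ to $O(\sqrt{\log M})$. This is optimal within $O(\sqrt{\log\log M})$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

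## I. Introduction

A mobile device can save energy by computing the front of a DNN itself and sending the intermediate data to an edge server. A server with a graphics processing unit (GPU) can then run a sub-task for many users in one batch. Batching couples the users, because the time a user adds to a server depends on who else is there and where they cut the network.

Shi, Zhou, Niu, Jiang and Geng [1] formulated the resulting energy minimization problem for one server. They solved it when all latency constraints are equal and batch latency is independent of batch size, and they gave heuristics for the other cases. They named user association and load balancing over multiple servers as future work. Related studies treat GPU frequency scaling [2], early exits [3], asynchronous arrivals [4], first-in-first-out layer-wise batching [5], and language models with different cuts [6]. These works concern one server. To our knowledge, no approximation guarantee is known for joint association, partitioning and batching.

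Scheduling theory offers the closest results. When loads are additive, optimal cost is achievable with twice the optimal makespan [7], [8]. With class setup times on unrelated machines, the best ratio is logarithmic [9]. Deng, Li and Rabani [10] gave an $O(\log M)$ approximation for $M$ jobs when the load of a machine is a symmetric norm of its job sizes. For this *generalized makespan problem*, Ayyadevara, Bansal and Prabhu [11] proved an $\Omega(\sqrt{\log M})$ integrality gap for the configuration linear program (LP), and $\Omega(\log^\delta M)$ hardness for some $\delta>0$. They left open whether any $o(\log M)$ approximation exists.

Independent sampling from an LP needs logarithmically many rounds to cover all users. We stop much earlier, by exploiting the fact that the offloaded parts of a DNN are nested. If a server can serve $b$ users from some partition point, it can serve any $b$ users from later points. At the price of about $(\log B)/\lambda$ extra passes through the DNN, a server can therefore hold a reserve for a $2^{-\lambda}$ fraction of its expected users. We show that $O(\lambda+\log\log B)$ sampling rounds leave few enough users for these reserves. The two prices balance at $\lambda=\sqrt{\log B}$.

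The contributions are as follows. The co-inference results assume fixed link rates and at most one upload per user.

- For tasks available at time zero, we attain optimal energy with stretch $O(\sqrt{\log B})$, for arbitrary latency constraints and nondecreasing latency curves (Theorems 1 and 2).
- For affine curves without a batch limit, the stretch tends to one as the constraints grow relative to the latency of a single task (Theorem 3). For online arrivals with constraints of bounded ratio, faster GPUs match the offline optimal energy with stretch $1+\varepsilon$ (Theorem 4).
- When the number of servers is part of the input, we prove a matching $\Omega(\sqrt{\log B})$ NP-hardness bound for every large constant $B$ (Theorem 5).
- We answer the question of [11], and determine the approximability of generalized makespan up to a factor $O(\sqrt{\log\log M})$ under a standard complexity assumption (Theorem 6).

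Section II gives the model. Section III solves a simplified assignment problem, and Section IV derives schedules from it. Section V contains the lower bounds and the result on generalized makespan. Section VI concludes.

## II. System Model and Problem Formulation

There are $M$ users and $K$ servers. Logarithms are to base two.

### A. DNN Inference Task Model

The DNN is a chain of $N$ sub-tasks. Sub-task $n$ has workload $A_n$ and output size $O_n$, and $O_0$ is the input size. Write $\bar A_n=A_1+\dots+A_n$, with $\bar A_0=0$. Except in Section IV-C, all tasks are available at time zero. User $m$ has latency constraint $l_m$.

### B. Co-inference Model

User $m$ selects a frequency $f\in[f_{m,\min},f_{m,\max}]$. Local computation takes time $\bar A_N/f$ and energy $\kappa_m\bar A_Nf^2$. As in [1], it can meet the constraint at the top frequency. Let $e_m^0$ be the least energy with which it does so.

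Alternatively, the user selects a server $k$ and a *cut* $n\in\{0,\dots,N-1\}$. It computes sub-tasks $1,\dots,n$ and uploads the result with power $p_m^{\rm u}$ at a fixed rate $R_{m,k}$. Rate zero means that the server is out of range. The ready time and the energy are
$$\frac{\bar A_n}{f}+\frac{O_n}{R_{m,k}}\qquad\text{and}\qquad \kappa_m\bar A_nf^2+\frac{p^{\rm u}_mO_n}{R_{m,k}}.$$
Server $k$ executes all remaining sub-tasks. The formulation in [1] also permits downloading intermediate data. Its algorithms never do this, and we exclude it.

Let $e_m(k,n,t)\in[0,\infty]$ be the least energy for being ready by time $t$. Our algorithms use only that this function is efficiently computable and nonincreasing in $t$.

### C. Batch Processing Model

A server runs one batch at a time. A batch holds $b\le B$ copies of one sub-task $i$, starts after all its inputs are ready, and takes time $F_{k,i}(b)$. The curves $F_{k,i}$ are positive and nondecreasing. We take $2\le B\le M$, where $B=M$ means that there is no batch limit.

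Let $G_{k,i}(b)$ be the least total time for $b$ copies of sub-task $i$, using any number of batches. It is nondecreasing and subadditive, and dynamic programming computes it.

A *roster* $S$ is a set of pairs (user, cut) with distinct users. Define
$$\tau_k(S)=\sum_{i=1}^N G_{k,i}(b_i(S)),\qquad b_i(S)=|\{(m,n)\in S:n<i\}|.$$
Any schedule that serves $S$ on server $k$ keeps it busy for at least $\tau_k(S)$. Once all users are ready, a *sweep* through sub-tasks $1,\dots,N$ serves them in exactly this time. Two properties are immediate.

- **(S1)** $\tau_k(S\cup S')\le\tau_k(S)+\tau_k(S')$.
- **(S2)** $\tau_k(S)$ depends only on the multiset of cuts. It does not increase when a pair is deleted or a cut is moved later.

### D. Problem Formulation

**P1:** Choose the servers, cuts, frequencies and batches that minimize total user energy, subject to every user $m$ finishing by $l_m$.

Let OPT be the optimal value. It is taken over all schedules, including those that interleave, merge and split batches. A schedule has *stretch* $\rho$ if every user $m$ finishes by $\rho l_m$.

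## III. Simplified Problem and Its Solution

We first drop the timing and keep only the busy time of each server.

**P2:** Given $D>0$, nonnegative offloading costs $c_m(k,n)$ and local costs $c_m^0$, choose an option for every user. Minimize the total cost subject to $\tau_k(S_k)\le D$ for the roster $S_k$ of each server.

**Theorem 1.** *If P2 has a solution of finite cost, then in expected polynomial time one can find an assignment whose cost is at most the optimum and which satisfies $\tau_k(S_k)\le\rho_BD$ for all $k$. Here $1\le\rho_B=O(\sqrt{\log B})$, with an absolute implied constant.*

*Proof.* See Appendices A and B.

Both guarantees hold on every run. Only the running time is random. The procedure is summarized in Alg. 1.

> **Algorithm 1: Sampling with reserves**
> 1. Solve an LP to obtain a distribution over rosters for each server.
> 2. Keep the cheaper half of the options of each user. Let the user compute locally if that is equally cheap.
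> 3. Assign by additive rounding the users that often appear beyond position $B$ of a roster.
> 4. Give every remaining user a reserve option.
> 5. Select $O(\sqrt{\log B})$ rosters per server so that the uncovered users fit into the reserves.
> 6. Add two rosters per server, and let users move to them when this lowers their cost.

Steps 2–5 serve everyone at no more than their median LP cost. Step 6 brings the total down to the LP value. The LP has $O(KM^4\log M)$ variables, whatever the value of $N$.

## IV. Extension to Realistic Scenarios

### A. Different Latency Constraints

**Theorem 2.** *For every instance of P1, a schedule with energy at most OPT and stretch $4\rho_B=O(\sqrt{\log B})$ can be found in expected polynomial time.*

*Proof.* Let class $j\in\mathbb Z$ contain the users with $2^{j-1}<l_m\le2^j$. For each nonempty class, apply Theorem 1 with $D=2^j$, $c_m(k,n)=e_m(k,n,l_m)$ and $c_m^0=e_m^0$. An optimal schedule for P1, restricted to the class, is feasible for P2. Its cost there is at most its energy. Hence the total cost over all classes is at most OPT.

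All offloading users of class $j$ are ready by time $2^j$. Each server sweeps class $j$ during $[\rho_B2^j,\rho_B2^{j+1}]$. These intervals do not overlap, and $\rho_B2^{j+1}<4\rho_Bl_m$. ∎

### B. Affine Latency Curves

Measured curves are often approximated by affine functions [4]. In that case additive rounding suffices. We use the following result of Shmoys and Tardos [8].

**Fact 1.** *Suppose that each job is split fractionally among options, each with a machine, a size and a cost. In polynomial time one can choose one of the used options for each job without increasing the total cost. On each machine, the total size apart from one largest job is at most the fractional load.*

Their proof pours the pieces on each machine into unit bins in order of decreasing size, and then matches jobs to bins. It is unchanged when a job has several options on one machine.

**Theorem 3.** *Let $B=M$ and $F_{k,i}(b)=\alpha_{k,i}+\beta_{k,i}b$ with nonnegative coefficients. Put $T=\max_k\sum_iF_{k,i}(1)$. In time polynomial in the input size and $\max_ml_m/T$, one can find a schedule with energy at most OPT in which user $m$ finishes by*
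$$l_m+4\sqrt{Tl_m}+2T.$$

*Proof.* Divide time into slots, where slot $q\geq1$ has length $\delta_q=qT/2$ and ends at $t_q=Tq(q+1)/4$. Treat each pair $(k,q)$ as a machine of capacity $\delta_q$. If $t_{q-1}<l_m$, user $m$ may use this machine with cut $n$. The size is $\sum_{i>n}\beta_{k,i}$ and the cost is $e_m(k,n,t_q)$. Local computation is an option of size zero.

In each batch of an optimal schedule, allot every member its own subinterval of length $\beta_{k,i}$. Split each user among the slots in proportion to its allotted time. Put an offloading user of size zero in any slot in which it is processed. This fractional assignment respects the capacities and costs at most OPT.

Solve the assignment LP and apply Fact 1. On machine $(k,q)$, a user with the earliest cut has the largest size. Its size and all the $\alpha$ terms together take at most $T$, so the sweep takes at most $T+\delta_q$. Run it during $[t_q+(q-1)T,\ t_q+\delta_q+qT]$. These intervals do not overlap, and the $q$-th ends at $t_{q-1}+2qT$. Finally, $t_{q-1}<l_m$ implies $q<1+2\sqrt{l_m/T}$. ∎

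### C. Online Solution

Now each task belongs to its own user and is revealed on arrival. Its constraint $l_m$ is measured from its arrival and lies in a known range $[l_{\rm low},l_{\rm high}]$. We do not charge for the computation time of the scheduler.

**Theorem 4.** *Let $0<\varepsilon\le1$. With GPUs faster by a factor $O\big((l_{\rm high}/(\varepsilon l_{\rm low}))^2\sqrt{\log B}\big)$, an online algorithm achieves stretch $1+\varepsilon$ and uses no more energy than the offline optimum on the original GPUs.*

*Proof.* Use frames of length $\delta=\varepsilon l_{\rm low}/3$. At the end of a frame, apply Theorem 1 to the tasks that arrived in it, with $D=l_{\rm high}+\delta$ and the costs of Theorem 2. The offline optimum restricted to these tasks is feasible for P2, which gives the energy bound. The users then start computing.

In each frame, every server sweeps the tasks that became ready in the previous frame. They come from at most $l_{\rm high}/\delta+2$ arrival frames. By (S1) and (S2), speed $(l_{\rm high}/\delta+2)\rho_BD/\delta$ completes the sweep within the frame. Each task then finishes within $l_m+3\delta$ of its arrival. ∎

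## V. Hardness Results and Generalized Makespan

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For every sufficiently large constant $B$, it is NP-hard to find a schedule for P1 with stretch at most $c\sqrt{\log B}$ and energy at most $2^{c\sqrt{\log B}}\,\mathrm{OPT}$.*
2. *For $B=M$, no polynomial-time algorithm achieves energy at most OPT and stretch $c\sqrt{\log M/\log\log M}$ for all large $M$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*Both statements hold for identical servers, concave curves and a common latency constraint.*

*Proof.* See Appendix C.

The hard instances satisfy the assumption of [1] that a server runs a single sub-task at least as fast as a device. They use many servers, an arbitrary pattern of reachability, and sub-tasks whose curves bend at very different batch sizes.

In the generalized makespan problem, each of $M$ jobs has a size, possibly infinite, on each machine. Machine $k$ has a monotone symmetric norm $\psi_k$, given by an oracle. Its load is the norm of the vector of its job sizes, and the goal is to minimize the maximum load.

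**Theorem 6.** *Generalized makespan has an $O(\sqrt{\log M})$ approximation in expected polynomial time. For some $c>0$, it has no polynomial-time $c\sqrt{\log M/\log\log M}$ approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

*Proof.* See Appendix D.

The upper bound matches the integrality gap of [11].

## VI. Conclusion

With many batch processing servers and one cut per user, optimal energy can be computed efficiently at stretch $O(\sqrt{\log B})$. For large constant $B$, improving this order is NP-hard. The constants in the general algorithm are large and have not been optimized, and we report no experiments. Shared radio resources, downloads of intermediate data, and the remaining $\sqrt{\log\log M}$ gap for $B=M$ are left open.

## Appendix A: Proof of Theorem 1

### 1) Templates

Let $J=\lfloor\log M\rfloor+1$. A *template* is a sequence of integers $0\le\nu_0\le\dots\le\nu_J=N$. For $j<J$, its block $j$ has $2^j$ seats, and each seat accepts one user with cut at least $\nu_j$. The next lemma uses the budget enumeration of Chekuri and Khanna [12].

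**Lemma 1.** *For each server $k$, one can list at most $8M^3$ templates such that every roster with $\tau_k\le D$ can be seated in one of them, and every roster seated in one of them has $\tau_k\le4D$.*

*Proof.* Drop the index $k$. Consider each vector of nonnegative integers $(q_0,\dots,q_{J-1})$ with sum at most $2J$. There are $\binom{3J}{J}\le 8M^3$ of them. For $j=J-1,\dots,0$, let $\nu_j$ be the least $n\in\{0,\dots,\nu_{j+1}\}$ with
$$\sum_{n<i\le\nu_{j+1}}G_i(2^j)\le q_jD/J.$$
A seated roster has $b_i=0$ for $i\le\nu_0$, and $b_i<2^{j+1}$ for $\nu_j<i\le\nu_{j+1}$. Subadditivity gives $\tau\le2\sum_jq_jD/J\le4D$.

Conversely, let $\tau(S)\le D$, and sort $S$ by increasing cut. Let $\mu_j$ be the cut in position $2^j$, or $N$ if there is no such position. The numbers $x_j=\sum_{\mu_j<i\le\mu_{j+1}}G_i(2^j)$ sum to at most $D$. Take $q_j=\lceil Jx_j/D\rceil$.

Then $\nu_j\le\mu_j$ by downward induction. This is clear if $\nu_{j+1}\le\mu_j$. Otherwise $n=\mu_j$ is admissible, because $\nu_{j+1}\le\mu_{j+1}$. So block $j$ can seat positions $2^j,\dots,2^{j+1}-1$. ∎

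### 2) The linear program

Use nonnegative variables $y_{k\nu}$ for templates, $x_{mk\nu j}$ for seats, and $z_m$ for local computation. The cost of $x_{mk\nu j}$ is $\min_{\nu_j\le n<N}c_m(k,n)$, and that of $z_m$ is $c_m^0$. Omit variables of infinite cost. Minimize the total cost subject to
$$z_m+\sum_{k,\nu,j}x_{mk\nu j}=1,\qquad \sum_\nu y_{k\nu}\le1,$$
$$\sum_jx_{mk\nu j}\le y_{k\nu},\qquad\sum_mx_{mk\nu j}\le2^jy_{k\nu}.$$
By Lemma 1, the value is at most the optimum of P2.

When $y_{k\nu}>0$, the ratios $x_{mk\nu j}/y_{k\nu}$ form a fractional bipartite matching with integer capacities. Decompose it into polynomially many integral matchings. This gives each server a distribution over rosters with $\tau_k\le4D$, possibly including the empty roster.

An occurrence of a user in a roster is an *offer*. Its *mass* is the probability of the roster. Its *rank* is its position when the roster is sorted by increasing cut, with ties fixed arbitrarily. For each user, the masses of its offers and $z_m$ sum to one.

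Let $\theta_m$ be the least number such that the options of cost at most $\theta_m$ have mass at least $1/2$. Call these options *cheap*. We first give every user an option of cost at most $\theta_m$.

If $c_m^0\le\theta_m$, the user computes locally. Every other user has cheap offers of mass at least $1/2$. It is a *tail user* if its cheap offers of rank greater than $B$ have mass at least $1/4$. Otherwise it is a *head user*.

### 3) Tail users

Let $\gamma_{k,i}=\min_{1\le b\le B}F_{k,i}(b)/b$. Using batches of the minimizing size and one remainder gives
$$\gamma_{k,i}b\le G_{k,i}(b)\le\gamma_{k,i}b+G_{k,i}(B).$$
Give an offer with server $k$ and cut $n$ the size $\sum_{i>n}\gamma_{k,i}$. By the left inequality, the sizes in any roster sum to at most $4D$.

For each tail user, normalize its cheap offers of rank greater than $B$ to mass one. Each server receives fractional load at most $16D$. By Fact 1, there is an integral assignment with loads at most $20D$.

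Let $n$ be the earliest cut assigned to server $k$. Its offer has rank greater than $B$, so $\sum_{i>n}G_{k,i}(B)\le4D$. By the right inequality, the tail users on this server have sweep time at most $24D$.

### 4) Head users

Here we use only cheap offers of rank at most $B$. They have mass at least $1/4$ for each head user. Put $\lambda=\lceil\sqrt{\log B}\rceil$. An offer has *level* $g$ if its rank lies in $[2^{g\lambda},2^{(g+1)\lambda})$. Thus $0\le g\le\lambda$.

**Lemma 2.** *Any set of at most $2^{g\lambda}$ level-$g$ offers of server $k$, made to distinct users, has sweep time at most $4D$.*

*Proof.* Take the offer with the earliest cut $n$. Its own roster contains at least $2^{g\lambda}$ cuts that are at most $n$. Apply (S2). ∎

For each head user, choose a median level $g_m$. Its offers of level at least $g_m$ have mass at least $1/8$, and so do those of level at most $g_m$.

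Call each pair $(k,g)$ a *home*. Normalizing the offers of level at least $g_m$ assigns the head users fractionally to homes. Home $(k,g)$ receives at most $8\cdot2^{(g+1)\lambda}$ users. By integrality of bipartite matching, we can give each head user one *reserve* offer of level at least $g_m$ while keeping these bounds.

Give a user whose reserve has level $g$ the weight $2^{-g\lambda}\in[1/B,1]$. The users of each home weigh at most $8\cdot2^\lambda$ in total.

A roster *covers* head user $m$ if it makes $m$ a cheap offer of rank at most $B$ and level at most $g_m$. A user covered at level $g$ weighs at most $2^{-g\lambda}$. So the users covered by one roster weigh at most $(\lambda+1)2^\lambda$.

**Lemma 3.** *Let $W\ge\max\{2,\log B\}$. Suppose that users have weights in $[1/B,1]$ and are partitioned into homes of weight at most $W$. Each server has an explicitly given distribution over sets of weight at most $W$. For each user, the probabilities of belonging to the servers' sets sum to at least $1/8$. Then, in expected polynomial time, one can choose $O(\log W)$ sets from the support of each distribution so that the uncovered users of every home weigh at most one.*

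The proof is in Appendix B. Apply the lemma with $W=8(\lambda+1)2^\lambda\ge\lambda^2\ge\log B$. It selects $O(\lambda)$ rosters per server. Each covered user takes one covering offer, and the others take their reserves. At most $2^{g\lambda}$ reserves are used in home $(k,g)$.

By Lemma 2, (S1) and (S2), every server now has sweep time $O(\lambda)D$, including its tail users. Every user pays at most $\theta_m$.

### 5) Restoring the cost

Draw two more rosters independently at each server. Let each user take the cheapest among its current option and its offers in these rosters. This adds at most $8D$ to each sweep time.

Fix a user $m$. Let $C_m$ be its final cost, and let $q(x)$ be the LP mass of its options of cost at most $x$. We claim that $\Pr[C_m>x]\le1-q(x)$.

If $x\ge\min\{\theta_m,c_m^0\}$, the probability is zero. Otherwise $q(x)<1/2$, and $q(x)=\sum_kq_k(x)$, where $q_k(x)$ is the part on server $k$. Hence
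$$\Pr[C_m>x]\le\prod_k(1-q_k(x))^2\le e^{-2q(x)}\le1-q(x).$$
Integrating over $x$ and summing over $m$ bounds the expected total cost by the LP value.

Given any subset of the draws, the conditional expectation is computable from such products. Fixing the draws one at a time without increasing it yields a cost at most the LP value. ∎

## Appendix B: Proof of Lemma 3

We use three standard results.

- **Beck–Fiala [13].** If a 0/1 matrix has at most $a$ ones per column, any rational vector can be rounded entrywise up or down, in polynomial time, so that each row sum changes by at most $a$.
- **Local lemma [14].** Suppose that efficiently checkable bad events are determined by independent variables. If each has probability at most $p$ and shares variables with at most $d$ others, and $ep(d+1)\le1$, then all can be avoided in expected polynomial time.
- **Bounded differences [15].** If changing the $i$-th of several independent variables changes $Y$ by at most $a_i$, then $\Pr[Y\geq\mathbb EY+x]\le\exp(-2x^2/\sum_ia_i^2)$.

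Repeated sparsification by the local lemma follows the idea of [16]. We may assume that $W$ is an integer exceeding a large absolute constant. Every set and every home has at most $Z=WB\le4^W$ users. We may freely delete users from sets, since this only makes covering harder.

**Step 1: lists of length $O(Z)$.** Form a matrix with a row for each server, a row for each user, and a column for each pair (server, set). A column has at most $Z+1\le2Z$ ones. Multiply the probabilities by $32Z$ and apply Beck–Fiala.

Each server obtains a list of at most $34Z$ sets, with repetitions, and each user lies in at least $2Z$ entries. Pad the lists with empty sets to length $34Z$. Trim the entries so that each user lies in exactly $2Z$ of them.

**Step 2: lists of length $O(W^2)$.** Each server draws $Q=68W^2$ entries independently and uniformly from its list. The number of drawn entries containing a given user has mean $4W^2$. By the Chernoff bound, it is below $2W^2$ with probability at most $e^{-W^2/2}$.

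This event involves at most $2Z$ servers, and each server is involved in at most $34Z^2$ such events. The dependency is at most $68Z^3=e^{O(W)}$, so the local lemma applies. After trimming, we have lists of length $Q$ in which each user lies in exactly $2W^2$ entries.

**Step 3: heavy and light users.** An entry is *heavy for home $h$* if its users from $h$ weigh at least $W^{-5}$. A user is *heavy* if at least $W^2$ of its entries are heavy for its home, and *light* otherwise. Fix these labels. Keep each heavy user in exactly $W^2$ entries that are heavy for its home, and each light user in exactly $W^2$ entries that are not.

Let each server draw $r=\lceil1360\ln W\rceil$ entries independently and uniformly. A user is then uncovered with probability at most $e^{-rW^2/Q}\le W^{-20}$. We run this experiment twice, once for each kind of user.

*Heavy users.* The bad event for $h$ is that its uncovered heavy users weigh more than $1/2$. By Markov's inequality, its probability is at most $2W^{-19}$.

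Before the last trimming, the users of $h$ had total weight at most $2W^3$ over all entries. So at most $2W^8$ entries are heavy for $h$, and the event involves at most that many servers. An entry is heavy for at most $W^6$ homes, so a server is involved in at most $68W^8$ events. The dependency is at most $136W^{16}$, and the local lemma applies.

*Light users.* Let $Y_h$ be the weight of the uncovered light users of $h$. Then $\mathbb EY_h\le1/4$. Let $a_k$ be the largest weight of light users of $h$ in one entry of server $k$. We have $a_k\le W^{-5}$ and $\sum_ka_k\le W^3$.

One draw of server $k$ changes $Y_h$ by at most $a_k$, and $r\sum_ka_k^2\le r/W^2$. Therefore
$$\Pr[Y_h>1/2]\le\exp\big(-W^2/(8r)\big).$$
This event involves at most $ZW^2$ servers, and a server is involved in at most $QZ$ such events. The dependency is $e^{O(W)}$, so the local lemma applies again.

The two selections together use $2r=O(\log W)$ sets per server and leave weight at most one uncovered in every home. ∎

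## Appendix C: Proof of Theorem 5

### 1) Label Cover and tests

A Label Cover instance is a bipartite graph with edge set $E$ and no isolated vertices. Each edge $(v,v')$ carries a map $\pi:[L]\to[L]$. A labeling $(a_v)$ satisfies the edge if $\pi(a_v)=a_{v'}$.

By [17], [18], a 3-SAT formula of size $n$ reduces in time $n^{O(\log(1/\epsilon))}$ to an instance in which $L$ and the maximum degree $\Delta$ are at most $\mathrm{poly}(1/\epsilon)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than an $\epsilon$ fraction.

Let $P$ be a large integer, the number of *colors*, and put $\epsilon=1/(4(96P)^2)$.

A *code* is a set $X$ with a coloring $\chi_a:X\to[P]$ for each label $a$. Let $X'$ be a second copy of $X$. A *$(\pi,p)$-test* is a subset of $X\sqcup X'$ that, for every $a$, contains a point $x\in X$ with $\chi_a(x)=p$ or a point $x'\in X'$ with $\chi_{\pi(a)}(x')=p$. Call a subset of $X$ or $X'$ *large* if it has at least $|X|/2$ points.

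**Lemma 4.** *There is a code, with a list $\Lambda_p(U)$ of at most $96P$ labels for each color $p$ and large set $U$, such that every $(\pi,p)$ has a multiset of tests with two properties:*

- *Each point lies in at most $d$ tests.*
- *If $U,U'$ are large and $\pi(\Lambda_p(U))\cap\Lambda_p(U')=\emptyset$, then at least $8|X|$ tests lie inside $U\sqcup U'$.*

*One can achieve either (i) $d=2^{O(P)}$ and $|X|=P^L$, or (ii) $d=2^{O(P\log P)}$ and $|X|=O(P\log P)$, with construction time $2^{O(P\log P)}$.*

We prove the lemma after giving the reduction. Using job classes of widely separated multiplicities is an idea from [11]. Combining Label Cover with a set system goes back to [19].

### 2) The co-inference instance

Put $\Gamma=2^{P+2}P\Delta d$ and $N=P+1$. Create a server for each pair (vertex, point of $X$), so that $K\le2|E||X|$. For $1\le n\le N$, set
$$\bar A_n=\Gamma^{n-N},\qquad F_n(b)=\min\{1,\ b/\Gamma^{P+n}\}.$$
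All frequencies and data sizes equal $1$, and all latency constraints equal $4$. Local computation is feasible, and $F_n(1)\le A_n$. Let $B\ge\Gamma^{2P+2}$ or $B=M$.

For each edge, color $p$ and corresponding test, create $H_p=\Gamma^{P+p+1}$ users. They have rate $1$ to the servers of the test and rate $0$ to all others. Their transmit power is $1/H_p$, and $\kappa=1/(H_p\bar A_p)$. Tests are nonempty, so there are at most $2|X|d$ for each edge and color.

**Satisfiable case.** Take a satisfying labeling, and give server $(v,x)$ the color $\chi_{a_v}(x)$. Each test of color $p$ contains a server of color $p$. Send its users there with cut $p$. They are ready by time $2$ and together spend energy $2$.

A server of color $p$ receives at most $\Delta dH_p\le\Gamma^{2P+2}$ users, so they fit in one batch. Its sweep takes at most
$$1+\sum_{n\ge p+2}\Delta d\,\Gamma^{p+1-n}\le2.$$
All constraints are met, and $\mathrm{OPT}\le E_0:=4Pd|E||X|$.

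**Unsatisfiable case.** Take any schedule of stretch at most $P/64$. Call a server *open for $p$* if it executes sub-task $p+1$ for at least $H_p$ users, and *closed for $p$* otherwise. Being open for $p$ takes at least one time unit. So each server is open for at most $P/16$ colors.

For an edge and a color, add the fractions of open servers at the two endpoints. For some color $p$, this sum averages at most $1/8$ over the edges. Fix this color, and let $U_v$ be the set of closed servers of vertex $v$. By Markov's inequality, both $U_v$ and $U_{v'}$ are large on at least $3/4$ of the edges.

Fewer than $|E|/4$ of these edges have $\pi(\Lambda_p(U_v))\cap\Lambda_p(U_{v'})\ne\emptyset$. Otherwise, uniformly random labels from the lists would satisfy an $\epsilon$ fraction of all edges in expectation. By Lemma 4,
$$\text{at least }4|E||X|\text{ tests of color }p\text{ contain only closed servers.}\tag{1}$$

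Closed servers execute sub-task $p+1$ for at most $KH_p\le2|E||X|H_p$ users in total. So at least $2|E||X|H_p$ users of color $p$ execute it themselves. Each spends at least $\kappa A_{p+1}=(\Gamma-1)/H_p$. The total energy is at least
$$2|E||X|(\Gamma-1)>2^PE_0.$$

An algorithm with stretch $P/64$ and energy at most $2^P\mathrm{OPT}$ therefore decides satisfiability.

**Parameters.** For part 1, use Lemma 4(i). Then $\Gamma^{2P+2}=2^{O(P^2)}$, so we may take $P=\Theta(\sqrt{\log B})$. For constant $B$, the tests have constant size and can be found by exhaustive search. The reduction is deterministic and polynomial.

For part 2, use Lemma 4(ii) with $P=\lceil\sqrt{\log n}\rceil$. The size and construction time are $2^{O(P^2\log P)}=n^{O(\log\log n)}$, and $P=\Omega(\sqrt{\log M/\log\log M})$. It remains to prove Lemma 4.

### 3) Proof of Lemma 4(ii)

Let $R=2\lceil\log L\rceil$ and $X=[R]\times\mathbb Z_P$, identifying the colors with $\mathbb Z_P$. For words $w_a\in\mathbb Z_P^R$, put $\chi_a(i,z)=z-w_a(i)$. Let $\Lambda_p(U)$ be the set of labels $a$ for which $U$ has no point with $\chi_a=p$.

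For a uniformly random word and a large $U$, the inequality of arithmetic and geometric means gives $\Pr[a\in\Lambda_p(U)]\le2^{-R}$. Choose the words one at a time to minimize
$$\Phi=\sum_{p,\ U\text{ large}}2^{R|\Lambda_p(U)|/2},$$
counting only the labels chosen so far. Initially $\Phi\le P2^{RP}$. Each word multiplies it by at most $1+2^{-R/2}\le1+1/L$. Thus finally $\Phi\le eP2^{RP}$, and all lists have at most $96P$ labels.

Take every $(\pi,p)$-test, repeated $8|X|$ times. Then $d\le8|X|4^{|X|}$. If $\pi(\Lambda_p(U))$ and $\Lambda_p(U')$ are disjoint, then $U\sqcup U'$ is itself a test. ∎

### 4) Proof of Lemma 4(i)

Let $X=[P]^L$ and $\chi_a(x)=x_a$. The test below is related to the rainbow coloring tests of [20]. We analyze it by a sequential coupling and the chain rule for relative entropy, in the manner of [21], to get a bound singly exponential in $P$. Relative entropy KL is in nats.

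**Coupling two columns.** Fix $p$ and put $s=4P$. A *group* is an $s$-tuple of points, and its $a$-th *column* is the $s$-tuple of their $a$-th coordinates. A column *misses* if it contains no $p$. Under the uniform law $\upsilon$ on columns, the miss probability is $u_0=(1-1/P)^{4P}\in[2^{-8},e^{-4}]$.

Let $\alpha,\alpha'$ be laws on columns with miss probabilities $u,u'\le1/2$. Define their coupling $\alpha\bowtie\alpha'$ as follows. With probability $u$ only the first column misses, with probability $u'$ only the second misses, and otherwise neither does. Given this pattern, draw the columns independently from their conditional laws. We claim that
$$\mathrm{KL}(\alpha\bowtie\alpha'\,\|\,\upsilon\bowtie\upsilon)\le131\big(\mathrm{KL}(\alpha\|\upsilon)+\mathrm{KL}(\alpha'\|\upsilon)\big).\tag{2}$$

By the chain rule, the conditional laws contribute at most the sum in parentheses. The pattern contributes at most its $\chi^2$ divergence, which is
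$$\frac{(u-u_0)^2+(u'-u_0)^2}{u_0}+\frac{(u+u'-2u_0)^2}{1-2u_0}\le260\big((u-u_0)^2+(u'-u_0)^2\big).$$
Pinsker's inequality gives $(u-u_0)^2\le\mathrm{KL}(\alpha\|\upsilon)/2$, and likewise for $u'$. This proves (2).

For $I\subseteq[L]$, let $\mathcal D_I$ be the law of two groups whose column pairs are independent, with law $\upsilon\bowtie\upsilon$ for $a\in I$ and $\upsilon\times\upsilon$ otherwise. Each of the $2s$ points is uniform on $X$. For each $a\in I$, some point has $x_a=p$.

**The lists.** Let $U$ be large and let $x$ be uniform on $U$. Write $\mu_a(\cdot\mid x_{<a})$ for the conditional law of $x_a$. The chain rule gives
$$\sum_a\mathbb E\,\mathrm{KL}\big(\mu_a(\cdot\mid x_{<a})\,\|\,\text{uniform}\big)=\ln(|X|/|U|)\le\ln2.\tag{3}$$
Call $x$ *poor at $a$* if $\mu_a(p\mid x_{<a})<1/(2P)$. In that case the relative entropy at $a$ is at least $1/(8P)$. This follows from $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(z))\ge(z-y)^2/(2z)$ for $y\le z$.

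So the probabilities $\phi_a=\Pr[x\text{ is poor at }a]$ sum to at most $6P$. Put $\Lambda_p(U)=\{a:\phi_a>1/16\}$. This list has at most $96P$ labels.

**Claim.** *If $I\cap\Lambda_p(U)=\emptyset$, then under $\mathcal D_I$ all $2s$ points lie in $U$ with probability at least $2^{-524s-2}$.*

Generate two groups column by column. Given the earlier columns, let $\alpha_a$ be the product of the laws $\mu_a(\cdot\mid x_{<a})$ over the points of the first group. Define $\alpha_a'$ likewise for the second.

Say that there is *trouble at $a$* if $a\in I$ and at least $s/2$ points of one group are poor at $a$. This is determined by the earlier columns. If $a\in I$ and there is no trouble, both miss probabilities are at most $(1-1/(2P))^{2P}<1/2$, and we draw from $\alpha_a\bowtie\alpha'_a$. In all other cases we draw from $\alpha_a\times\alpha'_a$.

Both couplings preserve the marginals. Hence each group consists of $s$ independent uniform points of $U$. The probability of any trouble is at most
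$$2\sum_{a\in I}2^s\phi_a^{s/2}\le2\cdot6P\cdot2^s\,16^{1-s/2}=192P\,2^{-4P}\le\tfrac12.$$

Let $\mathcal Q$ be the law of the same process, except that from the first trouble onward it draws columns as $\mathcal D_I$ does. Let $\mathcal E$ be the event that all points lie in $U$. Then $\mathcal Q(\mathcal E)\ge1/2$.

Columns from the first trouble onward contribute no relative entropy, and before that the two processes agree. So the chain rule, (2) and (3) give
$$\mathrm{KL}(\mathcal Q\|\mathcal D_I)\le131\cdot2s\ln2.$$
Data processing gives $\mathrm{KL}(\mathcal Q\|\mathcal D_I)\ge\mathcal Q(\mathcal E)\ln(1/\mathcal D_I(\mathcal E))-\ln2$. The claim follows.

**The tests.** Choose $I'\subseteq[L]$ uniformly, and put $I=\{a:\pi(a)\notin I'\}$. Given $I'$, independently draw $2s$ points of $X$ from $\mathcal D_I$ and $2s$ points of $X'$ from $\mathcal D_{I'}$. Their union is a $(\pi,p)$-test, since every $a$ has $a\in I$ or $\pi(a)\in I'$.

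Suppose that $\pi(\Lambda_p(U))$ and $\Lambda_p(U')$ are disjoint. With probability at least $2^{-192P}$, the set $I'$ contains the former and avoids the latter. The claim then applies on both sides. So the test lies in $U\sqcup U'$ with probability at least $\eta=2^{-192P-1048s-4}=2^{-O(P)}$.

Sample $32|X|/\eta$ tests independently. For each such pair $(U,U')$, fewer than $8|X|$ lie inside it with probability at most $e^{-4|X|}$. There are at most $4^{|X|}$ pairs.

Each point lies in at most $64s/\eta$ tests in expectation. Put $d=384s/\eta+\lceil\log(8|X|)\rceil$, which is $2^{O(P)}$ because $L=\mathrm{poly}(P)$. Since $d$ is at least six times the mean, the Chernoff bound shows that a point lies in more than $d$ tests with probability at most $2^{-d}$. The total failure probability is at most $(4e^{-4})^{|X|}+1/4<1$, so the required tests exist. ∎

## Appendix D: Proof of Theorem 6

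**Upper bound.** Rescale the sizes and the norm of each machine so that $\psi_k(1,0,\dots,0)=1$. The load of a job set satisfies (S1) and (S2), with a smaller size playing the role of a later cut.

Fix a target $D$. A template is now a nonincreasing sequence of $J$ values from $\{D2^{-a}:0\le a\le J\}$. Block $j$ has $2^j$ seats, for jobs no larger than its value. There are at most $4^J\le4M^2$ templates. Keep those whose vector $u$ of the $M$ largest seat values has $\psi_k(u)\le6D$. Every job set seated in a kept template has load at most $6D$.

Conversely, take a job set of load at most $D$. Pad its size vector with zeros to length $M$, round the entries up to allowed values, and sort them into a nonincreasing vector $v$. An entry $x$ becomes at most $2x+D/M$, so $\psi_k(v)\le3D$.

The template with values $v_{2^j}$ seats this set. It satisfies $u_i\le v_{\lceil i/2\rceil}$. Splitting $u$ into odd and even positions gives $\psi_k(u)\le2\psi_k(v)\le6D$, so this template is kept.

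This replaces Lemma 1. Now follow Appendix A with $B=M$, zero costs, no local option, and ranks by decreasing size. There are no tail users, and the argument for head users needs only (S1) and (S2). Whenever the LP is feasible, we obtain makespan $O(\sqrt{\log M})D$.

Start with $D$ equal to the largest, over all jobs, of the job's minimum size. The optimum lies in $[D,MD]$. Double $D$ until the LP is feasible. It is then at most twice the optimum.

**Lower bound.** Use the servers and tests of Theorem 5, part 2. For each test of color $p$, create $\Gamma^{2p}$ jobs. They have size $\Gamma^{-p}$ on the machines of the test and infinite size elsewhere. Give every machine the norm
$$\psi(x)=\sum_{q=1}^P\Gamma^{-q}\,\mathrm{Top}_{\Gamma^{2q}}(x),$$
where $\mathrm{Top}_b$ sums the $b$ largest absolute entries.

In the satisfiable case, a machine of color $p$ receives at most $\Delta d\,\Gamma^{2p}$ jobs, all of color $p$. Its load is at most
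$$\sum_{q\le p}\Gamma^{q-p}+\Delta d\sum_{q>p}\Gamma^{p-q}\le3.$$

In the unsatisfiable case, call a machine open for $p$ if it has at least $\Gamma^{2p}$ jobs of color $p$. Term $p$ of its norm is then at least one. If the makespan were at most $P/16$, the argument leading to (1) would apply. At least $4|E||X|\Gamma^{2p}$ jobs of one color $p$ would then lie on closed machines. Those machines hold fewer than $2|E||X|\Gamma^{2p}$ such jobs, a contradiction.

The gap is at least $P/48=\Omega(\sqrt{\log M/\log\log M})$. ∎
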